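\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\bits}{\{0,1\}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Sdim}{\operatorname{Sdim}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\E}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}

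\title{Shattering in Contradiction Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contradiction graph $G_m(H)$ of a binary concept class $H$ records which realizable samples of length $m$ disagree on a point. Its neighborhoods form a concept class of their own, and we ask what shattering in the graph says about learning $H$. The VC dimension of the whole graph does not detect learnability. However, the largest number $s_m$ of vertices shattered by a \emph{clique} obeys a trichotomy. It equals $m$ if $H$ is not PAC learnable. It is $k\log m+O(1)$, for an integer $k$, if $H$ is privately learnable. For all other classes it is $m-m/\log m+\Theta(m/\log^2m)$, and any two of these classes give the same value up to $O(\log m)$. Thus one graph parameter characterizes both PAC and private learnability. Its fractional relaxation does the same for pure privacy.

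We then prove a stable form of the cube-trace theorem of Campbell, Ibaibarriaga, and Reyzin. A clique of size $2^m$ has at least $3^m$ distinct anti-neighborhoods, with equality exactly when it comes from a shattered set. Over classes of VC dimension at most $d\le m$, the minimum number is $\Theta(\frac dm2^{m/d})^m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY24} attached a sequence of \emph{contradiction graphs} $G_m(H)$ to every class $H\subseteq\bits^X$. They showed that the clique numbers $\omega_m$ characterize approximate differentially private (DP) learnability, and that the fractional clique numbers $\omega_m^*$ characterize pure DP learnability. Neither sequence detects ordinary PAC learnability: both equal $2^m$ for thresholds on $\mathbb N$, just as for the class of all functions.

Campbell, Ibaibarriaga, and Reyzin~\cite{CIR26} proved that the graphs nevertheless determine the VC dimension. Namely, $\VC(H)\ge m$ if and only if $G_m(H)$ has a \emph{cube-trace clique}. This is a clique that can be identified with $\bits^m$ so that the non-neighbors of every vertex of the graph form a subcube. The criterion is exact, but it does not measure how far a learnable class is from satisfying it.

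A graph also has a VC dimension of its own, that of its family of neighborhoods. This suggests a question that does not seem to have been asked.

\begin{problem}\label{prob:shatter}
What does shattering in $G_m(H)$ reveal about the learnability of $H$?
\end{problem}

If all neighborhoods may be used, it reveals very little. On an infinite domain, the two constant functions and the class of all functions give graphs of exactly the same VC dimension (Proposition~\ref{prop:blind}). The answer changes when the neighborhoods must come from a clique. Let $s_m(H)$ be the largest number of vertices of $G_m(H)$ shattered by the neighborhoods of a clique, and let $s_m^*(H)$ be its fractional relaxation (Definition~\ref{def:s}). Our first result describes the possible growth of these numbers. Logarithms are in base $2$.

\begin{theorem}\label{thm:main}
There is a sequence of integers
\[
\sigma_m=m-\frac{m}{\log m}+\Theta\Bigl(\frac{m}{\log^2m}\Bigr)
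\]
such that the following hold for every class $H$, with $d=\VC(H)$.
\begin{enumerate}[label=(\roman*)]
\item If $d=\infty$, then $s_m(H)=s_m^*(H)=m$ for every $m$.
\item If $d<\infty$ and $H$ is not approximately DP learnable, then
\[
\sigma_m\le s_m(H)\le\sigma_m+O(d\log m).
\]
If $d<\infty$ and $H$ is not pure DP learnable, the same bounds hold for $s_m^*(H)$.
\item If $H$ is approximately DP learnable, then $s_m(H)=k\log m+O_H(1)$ for an integer $k$ with $0\le k\le\Ldim(H)$. If $H$ is pure DP learnable, then also $s_m^*(H)=O_H(\log m)$.
\end{enumerate}
\end{theorem}

The deficit $m/\log m$ in (ii) does not depend on the class, or even on its VC dimension. Its origin is as follows. The vertices to be shattered involve at most $m^2$ domain points. On these points a learnable class has only polynomially many labelings, so examples placed there do almost nothing to make the members of a clique contradict one another. Each such example therefore halves the possible size of the clique. In return, it controls adjacency to about $\log m$ of the shattered vertices.

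\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
 & $\omega_m$ & $\omega_m^*$ & $s_m$ & $s_m^*$\\ \hline
\textbf{Not PAC} & $2^m$ & $2^m$ & $m$ & $m$\\
\textbf{PAC, not approx.\ DP} & $2^m$ & $2^m$ & $\sigma_m+O(\log m)$ & $\sigma_m+O(\log m)$\\
\textbf{Approx.\ DP, not pure DP} & $m^{O(1)}$ & $2^m$ & $k\log m+O(1)$ & $\sigma_m+O(\log m)$\\
\textbf{Pure DP} & $m^{O(1)}$ & $m^{O(1)}$ & $k\log m+O(1)$ & $O(\log m)$
\end{tabular}
\caption{Learnability and graph parameters. The columns $\omega_m$ and $\omega_m^*$ are from~\cite{AMSY24}. The columns $s_m$ and $s_m^*$ are Theorem~\ref{thm:main}, and together they separate all four rows.}
\label{fig:regimes}
\end{figure}

It follows that PAC learnability is equivalent to the absence, at some level, of one explicit induced subgraph (Corollary~\ref{cor:pac}). We also determine how long a learnable class can imitate an unlearnable one. At VC dimension $d$, the equality $s_m(H)=m$ can hold for $m$ of order $d\log^2d$, and no later (Theorem~\ref{thm:sdim}).

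Our second result reads the same adjacency relation from the other side, through the sets that vertices cut out of a clique.

\begin{problem}\label{prob:stable}
If a clique of size $2^m$ in $G_m(H)$ has few distinct anti-neighborhoods, of whatever shape, must $H$ have large VC dimension?
\end{problem}

A cube-trace clique has $3^m$ anti-neighborhoods, counting the clique itself. We show that this is the minimum, and that the count alone forces the cube-trace structure (Theorem~\ref{thm:exact}). For all $d\le m$, we then find the minimum count at VC dimension at most $d$, up to a factor $2^{O(m)}$ (Theorem~\ref{thm:stable}). In particular, a clique with $2^{O(m)}$ anti-neighborhoods forces $\VC(H)=\Omega(m)$.

\section{Related work}\label{sec:related}

Finite VC dimension~\cite{VC71} characterizes PAC learnability~\cite{BEHW89}. Finite Littlestone dimension characterizes online learnability~\cite{Lit88} and approximate DP learnability~\cite{ABLMM22}. The VC dimension of a graph goes back to Haussler and Welzl~\cite{HW87}. Bousquet, Lagoutte, and Thomass\'e~\cite{BLT14} used shattering between a clique and an independent set, and its relation to induced split graphs, in their work on the clique versus independent set problem. The clique-VC-dimension of Chepoi, Labourel, and Ratel~\cite{CLR17} is a different notion, defined for subgraphs of halved cubes.

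Several of our tools are classical. Lemma~\ref{lem:kraft} refines the random-labeling argument for biclique covers due to Hansel~\cite{Han64} and Katona and Szemer\'edi~\cite{KS67}. The sequence $\sigma_m$ comes from the problem of generating all subsets of a set by short unions. This problem was studied in~\cite{FLS08,ES11} with a bound on the number of generators, where we need a bound on their degree. The block construction we use for it is the standard one, going back to Lupanov~\cite{Lup56}. The rank in Appendix~\ref{apx:proofs} is modeled on Shelah's local ranks~\cite{She90}, and the change of density in Lemma~\ref{lem:live} is the argument of Bollob\'as and Thomason~\cite{BT87}.

The closest papers are~\cite{AMSY24} and~\cite{CIR26}. We use the dichotomies and the splitting lemma of the first, restated in Theorem~\ref{thm:amsy}. From the second we take anti-neighborhoods and the view of a clique of size $2^m$ as a subcube partition. That paper also reconstructs the realizable samples of each length from the graphs, up to signed relabeling. Its arguments use the full isomorphism type and do not estimate the parameters considered here.

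\section{Definitions and preliminaries}\label{sec:defs}

\subsubsection*{Learning theory}

Classes are nonempty and, as in~\cite{AMSY24}, domains are finite or countable. The negation of a signed example $e=(x,b)$ is $\bar e=(x,1-b)$; Euler's number is written $\eu$. A \emph{sample} $S$ is a finite set of signed examples containing no pair $e,\bar e$. We write $\supp(S)$ for its set of points and $\bar S$ for $\{\bar e:e\in S\}$. Let $H[S]$ be the set of concepts in $H$ that agree with $S$. The sample is \emph{realizable} if $H[S]\ne\emptyset$. For a finite set $A\subseteq X$, we regard the restriction $h|_A$ as a sample.

The growth function $\Pi_H(n)$ is the largest number of labelings that $H$ induces on a set of at most $n$ points. A set is \emph{shattered} if all its labelings are induced, and $\VC(H)$ is the supremum of the sizes of finite shattered sets. By the Sauer--Shelah lemma~\cite{Sau72,She72}, if $\VC(H)\le d$ and $d\ge1$, then
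\begin{equation}\label{eq:sauer}
\Pi_H(n)\le(n+1)^d\quad\text{for all }n,
\qquad
\Pi_H(n)\le(\eu n/d)^d\quad\text{for }n\ge d.
\end{equation}

A \emph{mistake tree} of depth $\ell$ assigns a point $x_v$ to each string $v\in\bits^{<\ell}$. A string $u$ of length at most $\ell$ determines the \emph{branch} $\br(u)=\{(x_v,b):vb\preceq u\}$, where $\preceq$ is the prefix order. The tree is \emph{shattered} if all its branches are realizable samples, and $\Ldim(H)$ is the supremum of the depths of shattered trees.

A point is \emph{interesting} if both of its labels are realizable. We say that $H$ has \emph{unbounded diameter} if, for every $n$, some two of its concepts differ on at least $n$ points.

\begin{example}\label{ex:tree}
The \emph{tree class} $\cT_\ell$ has domain $\bits^{<\ell}$ and one concept $h_u$ for each $u\in\bits^\ell$, with $h_u(v)=1$ exactly when $v1\preceq u$. It shatters the mistake tree $x_v=v$. Any two of the sets $\{u:v1\preceq u\}$ are nested or disjoint, so $\VC(\cT_\ell)\le1$.

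In a \emph{product} of classes on disjoint domains, a concept is chosen independently in each factor. The VC dimension of a product is the sum of those of its factors.
\end{example}

\subsubsection*{Graph theory}

\begin{definition}[Contradiction graph~\cite{AMSY24}]
The vertices of $G_m(H)$ are the sequences of $m$ signed examples, with repetitions allowed, that form a realizable sample. Two vertices are joined when one contains some $e$ and the other contains $\bar e$.
\end{definition}

Order and repetition do not affect adjacency. We therefore let a nonempty realizable sample of size at most $m$ stand for any vertex that lists it.

A \emph{fractional clique} is a finitely supported nonnegative weighting of the vertices under which every independent set has weight at most $1$. Convex combinations of fractional cliques are fractional cliques, and so are their images under maps that send edges to edges. We write $\omega_m(H)$ for the clique number of $G_m(H)$, and $\omega_m^*(H)$ for the supremum of the total weights of its fractional cliques. Call $H$ \emph{full} if $\omega_m(H)=2^m$ for all $m$, and \emph{fractionally full} if $\omega_m^*(H)=2^m$ for all $m$. Privacy enters our proofs only through the next theorem.

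\begin{theorem}[Alon et al.~\cite{AMSY24}]\label{thm:amsy}
For every class $H$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\omega_m(H)\le\omega_m^*(H)\le2^m$.
\item Either $H$ is full or $\omega_m(H)$ is bounded by a polynomial in $m$. The second case holds if and only if $\Ldim(H)<\infty$, and if and only if $H$ is approximately DP learnable.
\item Either $H$ is fractionally full or $\omega_m^*(H)$ is bounded by a polynomial in $m$. The second case holds if and only if $H$ is pure DP learnable.
\item For every clique of size $q\ge2$ in $G_m(H)$, there is a point $x$ such that each of $(x,0)$ and $(x,1)$ belongs to at least $(q-1)/(2m)$ members of the clique.
\end{enumerate}
\end{theorem}

\begin{definition}[Shattering clique]\label{def:s}
Let $W=\{T_1,\dots,T_t\}$ be a set of vertices of a graph $G$. For $J\subseteq[t]$, put
\[
V_J=\{S\in V(G):S\text{ is adjacent to }T_j\text{ exactly when }j\in J\}.
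\]
The set $W$ is \emph{shattered} if every $V_J$ is nonempty, and $\VC(G)$ is the supremum of the sizes of shattered sets. A clique \emph{shatters} $W$ if it meets every $V_J$. A fractional clique \emph{shatters} $W$ if it gives every $V_J$ weight at least $1$. We write $s_m(H)$ and $s_m^*(H)$ for the largest size of a set shattered in $G_m(H)$ by a clique and by a fractional clique, respectively.
\end{definition}

The sets $V_J$ are disjoint, so
\begin{equation}\label{eq:trivial}
s_m(H)\le\log\omega_m(H)
\qquad\text{and}\qquad
s_m(H)\le s_m^*(H)\le\log\omega_m^*(H)\le m.
\end{equation}

\section{Shattering cliques}\label{sec:shatter}

In this section we prove Theorem~\ref{thm:main}. We first explain why we restrict to cliques.

\begin{proposition}\label{prop:blind}
For each $m$, the value $\VC(G_m(H))$ is the same for all classes $H$ of unbounded diameter.
\end{proposition}

\begin{proof}
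Let $H$ have unbounded diameter and let $K$ be any class. It suffices to show that $\VC(G_m(H))\ge\VC(G_m(K))$. Suppose that $T_1,\dots,T_t$ are shattered in $G_m(K)$, and pick $S_J\in V_J$ for every $J$. For each signed example $e$ on the supports of these samples, choose a separate point $z_e$, so that some $h_0,h_1\in H$ differ at all the chosen points. Let $S'_J$ be the restriction of $h_0$ to $\{z_e:e\in S_J\}$, and let $T'_j$ be the restriction of $h_1$ to $\{z_{\bar e}:e\in T_j\}$. These are vertices of $G_m(H)$, and $S'_J$ contradicts $T'_j$ exactly when $S_J$ contradicts $T_j$.
\end{proof}

A set shattered by $H$ gives a shattering clique directly.

\begin{proposition}\label{prop:forward}
If $\VC(H)\ge m$, then $s_m(H)=s_m^*(H)=m$.
\end{proposition}

\begin{proof}
Let $H$ shatter $\{x_1,\dots,x_m\}$, and put $T_j=\{(x_j,0)\}$. The $2^m$ labelings of these points form a clique, and a labeling is adjacent to $T_j$ exactly when it gives $x_j$ the label $1$. So $s_m(H)\ge m$, and~\eqref{eq:trivial} gives equality.
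\end{proof}

For learnable classes, the value is governed by an extremal problem that makes no reference to $H$.

\begin{definition}\label{def:generator}
An \emph{$m$-local generator} on $[t]$ is a family $\cB$ of nonempty subsets of $[t]$ such that each element lies in at most $m$ members and each $J\subseteq[t]$ is a union of members. Let $r(J)$ be the least number of members with union $J$, so that $r(\emptyset)=0$, and put
\[
\cost(\cB)=\sum_{J\subseteq[t]}2^{r(J)}.
\]
Let $\sigma_m$ be the largest $t\ge0$ for which some $m$-local generator on $[t]$ has cost less than $2^m$.
\end{definition}

The following estimate is proved in Appendix~\ref{apx:proofs}.

\begin{lemma}\label{lem:sigma}
$\sigma_m=m-m/\log m+\Theta(m/\log^2m)$.
\end{lemma}

The upper bound on $s_m^*$ rests on the fact that a large clique can place few of its examples on a set with few labelings.

\begin{lemma}\label{lem:kraft}
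For every fractional clique $w$ in $G_m(H)$ and every finite $A\subseteq X$,
\[
\sum_S w(S)\,2^{|\supp(S)\cap A|}\le2^m\,\Pi_H(|A|).
\]
\end{lemma}

\begin{proof}
Label $A$ by a uniformly random labeling among those induced by $H$, and label the remaining points by independent fair bits. A vertex $S$ agrees with the resulting function with probability at least
\[
\frac{2^{-|\supp(S)\setminus A|}}{\Pi_H(|A|)}
\ge\frac{2^{|\supp(S)\cap A|}}{2^m\,\Pi_H(|A|)}.
\]
The vertices that agree with one function form an independent set, so their expected weight is at most $1$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $H$ and $m$, we have $s_m^*(H)\le\sigma_m+\log\Pi_H(m^2)+1$.
\end{theorem}

\begin{proof}
Let a fractional clique $w$ shatter $T_1,\dots,T_t$, and let $A=\bigcup_j\supp(T_j)$. By~\eqref{eq:trivial} we have $t\le m$, so $|A|\le m^2$. For each signed example $e$ put
\[
B_e=\{j\in[t]:\bar e\in T_j\},
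\]
and let $\cB$ consist of the nonempty sets $B_e$. Each $j$ lies in at most $m$ of them. If $S\in V_J$, then $J=\bigcup_{e\in S}B_e$, and only examples on $A$ contribute to this union. Hence $\cB$ is an $m$-local generator, and $r(J)\le|\supp(S)\cap A|$ for all $S\in V_J$. Since each $V_J$ has weight at least $1$, Lemma~\ref{lem:kraft} gives
\[
\cost(\cB)\le2^m\,\Pi_H(m^2)<2^{m+a},
\qquad\text{where }a=\lfloor\log\Pi_H(m^2)\rfloor+1.
\]

If $t\le a$ we are done. Otherwise, delete the element $t$ from all members of $\cB$ and discard the empty set. This gives an $m$-local generator on $[t-1]$ in which $J$ is a union of at most $\min\{r(J),r(J\cup\{t\})\}$ members. Its cost is thus at most half that of $\cB$. After $a$ such deletions the cost is below $2^m$, so $t-a\le\sigma_m$.
\end{proof}

For the lower bound we must implement a given generator inside an arbitrary full class. The next lemma supplies the points on which to do so.

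\begin{lemma}\label{lem:spare}
If $H$ is full, then for every $n$ there is a sample $P$ of size $n$ such that $\bar P$ is realizable and $H[P]$ is full. The same holds with ``fractionally full'' in both places.
\end{lemma}

\begin{proof}
We first show that $H$ has unbounded diameter. Otherwise, all concepts differ from some $h\in H$ on at most $D$ points. Flip each label of $h$ independently with probability $1/(m+1)$. Every vertex of $G_m(H)$ agrees with the result with probability at least
\[
(m+1)^{-D}\Bigl(1-\frac1{m+1}\Bigr)^m\ge\frac1{\eu(m+1)^D}.
\]
As in Lemma~\ref{lem:kraft}, this gives $\omega_m(H)\le\omega_m^*(H)\le\eu(m+1)^D$, a contradiction.

Now choose $h_0,h_1\in H$ that differ on a set $Z$ of $2n$ points. The graph $G_m(H)$ is covered by the induced subgraphs $G_m(H[R])$, where $R$ ranges over the realizable labelings of $Z$. Therefore
\[
\omega_m(H)\le\sum_R\omega_m(H[R]),
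\qquad
\omega_m^*(H)\le\sum_R\omega_m^*(H[R]).
\]
The number of terms does not depend on $m$. By Theorem~\ref{thm:amsy}(b) or (c), some $H[R]$ is full, or fractionally full, as required. At each point of $Z$, one of $h_0,h_1$ disagrees with $R$. So one of them disagrees with $n$ examples of $R$, and we let $P$ consist of these examples. Then $\bar P$ is realizable and $H[P]\supseteq H[R]$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $H$ is full, then $s_m(H)\ge\sigma_m$ for all $m$. If $H$ is fractionally full, then $s_m^*(H)\ge\sigma_m$ for all $m$.
\end{theorem}

\begin{proof}
We may assume that $t=\sigma_m\ge1$. Let $\cB$ be an $m$-local generator on $[t]$ of cost less than $2^m$. The integers $\ell_J=m-r(J)$ are then positive, and
\[
\theta:=\sum_{J\subseteq[t]}2^{-\ell_J}=2^{-m}\cost(\cB)<1.
\]
Take a sample $P=\{e_B:B\in\cB\}$ from Lemma~\ref{lem:spare}, and let $K$ be the restriction of $H[P]$ to $X\setminus\supp(P)$. The deleted points cause no contradictions in $H[P]$, so $K$ is again full, or fractionally full.

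For $j\in[t]$, define
\[
T_j=\{\bar e_B:B\in\cB,\ j\in B\}.
\]
This is a nonempty subset of $\bar P$ of size at most $m$, and hence a vertex of $G_m(H)$. For each $J$, fix $r(J)$ members of $\cB$ with union $J$, and let $P_J\subseteq P$ consist of their examples. If $R$ is a vertex of $G_{\ell_J}(K)$, then $R\cup P_J$ is $H$-realizable and has size at most $m$. It contradicts $T_j$ exactly when $j\in J$. We thus have maps
\[
f_J:V(G_{\ell_J}(K))\longrightarrow V_J,
\qquad
R\longmapsto R\cup P_J,
\]
and $f_J(R)$ contradicts $f_{J'}(R')$ whenever $R$ contradicts $R'$.

Suppose that $K$ is full. By Theorem~\ref{thm:amsy}(b), it shatters a mistake tree of depth $m$. Since $\sum_J2^{-\ell_J}\le1$, Kraft's theorem~\cite[Theorem~5.2.1]{CT06} gives binary strings $u_J$ of lengths $\ell_J$, none a prefix of another. Their branches contradict pairwise. So the vertices $f_J(\br(u_J))$ form a clique that meets every $V_J$.

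Suppose instead that $K$ is fractionally full. Since $\theta<1$, there is a fractional clique of total weight $\theta2^{\ell_J}$ in $G_{\ell_J}(K)$. Let $w_J$ be its image under $f_J$. The convex combination $\sum_J\theta^{-1}2^{-\ell_J}w_J$ is a fractional clique that gives every $V_J$ weight $1$.
\end{proof}

It remains to treat classes that are not full. We use the following refinement of Theorem~\ref{thm:amsy}(b), proved in Appendix~\ref{apx:proofs}.

\begin{lemma}\label{lem:degree}
If $\Ldim(H)<\infty$, then $\omega_m(H)=\Theta_H(m^k)$ for an integer $k$ with $0\le k\le\Ldim(H)$.
\end{lemma}

\begin{proposition}\label{prop:littlestone}
With $H$ and $k$ as in Lemma~\ref{lem:degree}, we have $s_m(H)=k\log m+O_H(1)$.
\end{proposition}

\begin{proof}
The upper bound follows from~\eqref{eq:trivial}. For the lower bound, assume that $k\ge1$ and that $m$ is large. Then $H$ is infinite, so it has infinitely many interesting points. Put
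\[
t=\lfloor\log\omega_{\lfloor m/2\rfloor}(H)\rfloor-1=k\log m+O_H(1),
\]
so that $1\le t\le m/2$. Take a clique of size $2^{t+1}$ in $G_{\lfloor m/2\rfloor}(H)$, and a concept $h_R$ realizing each member $R$. By the pigeonhole principle, there are interesting points $z_1,\dots,z_t$, outside the supports of all members, with $h_R(z_1)=\dots=h_R(z_t)$ for every $R$. Some $2^t$ members have the same common value $b$. Index them as $R_J$, for $J\subseteq[t]$. The samples $R_J\cup\{(z_j,b):j\in J\}$ form a clique in $G_m(H)$, and it shatters the vertices $T_j=\{(z_j,1-b)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:sigma} gives the estimate for $\sigma_m$, and Proposition~\ref{prop:forward} gives (i). In (ii), the lower bounds follow from Theorems~\ref{thm:amsy} and~\ref{thm:lower}, and the upper bounds from Theorem~\ref{thm:upper} and~\eqref{eq:sauer}. The first claim of (iii) is Proposition~\ref{prop:littlestone}. The second follows from~\eqref{eq:trivial} and Theorem~\ref{thm:amsy}(c).
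\end{proof}

Let $U_m$ be the split graph with a clique indexed by the subsets of $[m]$ and an independent set indexed by $[m]$, in which $J$ is joined to $j$ exactly when $j\in J$.

\begin{corollary}\label{cor:pac}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $H$ is PAC learnable.
\item $s_m(H)<m$ for some $m$.
\item For some $m\ge2$, the graph $G_m(H)$ has no induced copy of $U_m$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\VC(H)<\infty$, Theorem~\ref{thm:main} gives $s_m(H)<m$ for all large $m$, which implies (ii) and (iii). If $\VC(H)=\infty$, then (ii) fails by Proposition~\ref{prop:forward}. For $m\ge2$ the vertices in the proof of that proposition induce $U_m$, so (iii) fails as well.
\end{proof}

On an infinite domain, these results also hold for the duplicate-free graph of~\cite{CIR26}, in which no vertex repeats a point. Indeed, finitely many vertices can be padded to $m$ distinct points using disjoint sets of new points. The two graphs therefore have the same finite induced subgraphs.

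\subsection{The shattering dimension}\label{sec:sdim}

In analogy with the clique dimension of~\cite{AMSY24}, define
\[
\Sdim(H)=\sup\{m:s_m(H)=m\},
\]
with $\sup\emptyset=0$. By Theorem~\ref{thm:main}, it is finite exactly when $\VC(H)$ is. We determine the largest gap between the two to within a factor $2+o(1)$.

\begin{theorem}\label{thm:sdim}
As $d\to\infty$, every class $H$ of VC dimension $d$ satisfies
\[
d\le\Sdim(H)\le(1+o(1))\,d\log^2d,
\]
and some finite class of VC dimension at most $d$ has $\Sdim(H)\ge(\frac12-o(1))\,d\log^2d$.
\end{theorem}

\begin{proof}
The first inequality is Proposition~\ref{prop:forward}. Suppose that $s_m(H)=m$ with $m\ge d$. Theorem~\ref{thm:upper}, Lemma~\ref{lem:sigma}, and~\eqref{eq:sauer} give
\[
(1-o(1))\frac m{\log m}\le d\log\frac{\eu m^2}{d}.
\]
In particular $m=O(d\log^2m)$, so $\log m=(1+o(1))\log d$. Substituting this back gives the second inequality.

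For the example, we use a deep tree together with many shallow ones. The branch taken in the deep tree will decide which copies of points are used in the shallow trees. Put
\[
L=\lfloor\log d\rfloor,\qquad p=d-2-\lceil2\log d\rceil,\qquad D=p\binom L2,\qquad m=D+pL.
\]
Then $m=(\frac12-o(1))\,d\log^2d$, and $2^{L-1}\le m\le d^2$ for large $d$. Take the product of $\cT_D$ with $p$ copies of $\cT_L$. For $g\in[p]$ and $i\in[L]$, replace each point $v\in\bits^{i-1}$ of the $g$th copy by points $(g,v,\alpha)$, one for each $\alpha\in\bits^{L-i}$, all labeled as $v$ was. The resulting class $H_0$ has VC dimension at most $p+1$.

Cut each string $a\in\bits^D$ into consecutive pieces $a_{g,i}\in\bits^{L-i}$, indexed by $[p]\times[L]$. For $u\in\bits^{[p]\times[L]}$, define
\[
S_{a,u}=\br(a)\cup\Bigl\{\bigl((g,\,u_{g,1}\cdots u_{g,i-1},\,a_{g,i}),\ u_{g,i}\bigr):g\in[p],\ i\in[L]\Bigr\},
\]
where the branch is taken in $\cT_D$. These $2^m$ samples are $H_0$-realizable and have size $m$. Two of them with different $a$ contradict in $\cT_D$. Two with the same $a$ and different $u$ contradict in some copy of $\cT_L$, at the first level where they differ. So they form a clique.

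For $\alpha\in\bits^{L-i}$, write $\alpha(j)$ for its $j$th bit and set $\alpha(0)=0$. For $g\in[p]$, $i\in[L]$, and $0\le j\le L-i$, define
\[
T_{g,i,j}=\bigl\{\bigl((g,v,\alpha),\,\alpha(j)\bigr):v\in\bits^{i-1},\ \alpha\in\bits^{L-i}\bigr\}.
\]
There are $m$ such samples, each of size $2^{L-1}\le m$. The sample $S_{a,u}$ shares exactly one point with $T_{g,i,j}$, and the two contradict exactly when $u_{g,i}\ne a_{g,i}(j)$. Thus adjacency for $j=0$ determines $u$, and adjacency for $j\ge1$ then determines $a$. All $2^m$ adjacency patterns therefore occur.

Let $H$ be obtained from $H_0$ by adding one concept that realizes each $T_{g,i,j}$. Then $s_m(H)=m$. Suppose that $H$ shatters a set $A$ with $|A|\ge p+2$. On any $p+2$ points of $A$, some labeling is missed by $H_0$. Its $2^{|A|-p-2}$ extensions to $A$ must all come from the $m$ added concepts. Hence $|A|\le p+2+\log m\le d$.
\end{proof}

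\section{VC dimension from anti-neighborhood counts}\label{sec:counts}

We turn to Problem~\ref{prob:stable}. Following~\cite{CIR26}, call a clique $Q$ in $G_m(H)$ \emph{extremal} if $|Q|=2^m$. The \emph{anti-neighborhood} $M_Q(T)$ of a sample $T$ is the set of members of $Q$ that do not contradict $T$. Define
\[
\tau(Q)=\bigl|\{M_Q(T):T\in V(G_m(H))\}\cup\{Q\}\bigr|,
\]
where $Q$ is included as the anti-neighborhood of the empty sample. This number depends only on adjacency in the graph.

\begin{theorem}\label{thm:exact}
Every extremal clique $Q$ in $G_m(H)$ satisfies $\tau(Q)\ge3^m$. Equality holds if and only if $Q$ consists of all labelings of a set of $m$ points.
\end{theorem}

The cube $\bits^m$ has $3^m$ subcubes, so this contains the cube-trace characterization~\cite[Corollary~4.5]{CIR26}. The next theorem is its stable form.

\begin{theorem}\label{thm:stable}
There is an absolute constant $c>0$ such that the following hold for all integers $1\le d\le m$.
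\begin{enumerate}[label=(\roman*)]
\item If $\VC(H)\le d$, then every extremal clique $Q$ in $G_m(H)$ has $\tau(Q)\ge\bigl(c\,\frac dm2^{m/d}\bigr)^m$.
\item For some $H$ with $\VC(H)\le d$, some extremal clique $Q$ in $G_m(H)$ has $\tau(Q)\le\bigl(11\,\frac dm2^{m/d}\bigr)^m$.
\end{enumerate}
\end{theorem}

Both lower bounds are proved by counting samples that can be recovered from their anti-neighborhoods. Fix an extremal clique $Q$, and let $Y$ be the union of the supports of its members. The extensions of a member to $Y$ form a subcube of $\bits^Y$ of relative volume at least $2^{-m}$, and these $2^m$ subcubes are disjoint. Hence, as observed in~\cite[Proposition~A.3]{CIR26}, every member has exactly $m$ points and every $z\in\bits^Y$ extends exactly one member $S(z)$.

Let $z^x$ denote $z$ with its value at $x$ flipped. If $x\notin\supp(S(z))$, then $S(z^x)=S(z)$. By symmetry,
\begin{equation}\label{eq:flip}
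x\in\supp(S(z))\quad\Longleftrightarrow\quad x\in\supp(S(z^x)).
\end{equation}

\begin{definition}
A sample $T$ is \emph{irredundant} if each of its examples belongs to some member of $M_Q(T)$.
\end{definition}

\begin{lemma}\label{lem:irredundant}
Distinct irredundant samples have distinct anti-neighborhoods.
\end{lemma}

\begin{proof}
Let $T$ be irredundant, and let $F$ be the set of all examples that occur in members of $M_Q(T)$. We claim that
\[
T=\{e\in F:\bar e\notin F\}.
\]
Every $e\in T$ lies in $F$ by irredundancy, and $\bar e\notin F$ by the definition of $M_Q(T)$.

Now let $e=(x,b)\in F\setminus T$, say $e\in S\in M_Q(T)$. Since $S$ does not contradict $T$, we have $x\notin\supp(T)$. Choose $z\in\bits^Y$ extending $S\cup T$. Then $z^x$ also extends $T$, so $S(z^x)\in M_Q(T)$. By~\eqref{eq:flip}, the member $S(z^x)$ contains $\bar e$. Hence $\bar e\in F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
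Every subset of a member of $Q$ is realizable and irredundant. A sample of size $j$ is contained in at most $2^{m-j}$ members, since their subcubes are disjoint and lie in a subcube of volume $2^{-j}$. The members therefore have at least $2^j\binom mj$ distinct subsets of size $j$. For $j=1$ the number is exactly $2|Y|$, by~\eqref{eq:flip}. Lemma~\ref{lem:irredundant} gives
\[
\tau(Q)\ge\sum_{j=0}^m2^j\binom mj+2(|Y|-m)=3^m+2(|Y|-m).
\]
Thus $\tau(Q)\ge3^m$, and equality forces $|Y|=m$. In that case the $2^m$ members are all the labelings of $Y$. Conversely, for such a clique $M_Q(T)$ depends only on the restriction of $T$ to $Y$, so $\tau(Q)\le3^m$.
\end{proof}

The members of $Q$ have at most $4^m$ subsets in total, which is too few for Theorem~\ref{thm:stable}. We obtain further irredundant samples by restricting a single concept to a random set.

Fix $h\in H$. For $x\in Y$, let $p_x$ be the fraction of members of $Q$ whose support contains $x$. Say that $x$ is \emph{live} for a set $R\subseteq Y$ if some member of $M_Q(h|_R)$ contains $(x,h(x))$. This property passes to subsets of $R$, and it does not depend on whether $x\in R$.

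\begin{lemma}\label{lem:live}
Let $x\in A\subseteq Y$, and let $k\ge1$ be an integer. If $R$ contains each point of $A$ independently with probability $1/(2k)$, then $x$ is live for $R$ with probability at least $p_x^{1/k}$.
\end{lemma}

\begin{proof}
First let $k=1$. Choose $z\in\bits^Y$ uniformly subject to $z(x)=h(x)$, and let $R=\{y\in A:z(y)=h(y)\}$. Then $R\setminus\{x\}$ has the required distribution, and $S(z)\in M_Q(h|_R)$. By~\eqref{eq:flip}, the member $S(z)$ contains $(x,h(x))$ with probability $p_x$.

For general $k$, the union of $k$ independent copies of $R$ contains each point of $A$ independently with probability at most $1/2$. So $x$ is live for the union with probability at least $p_x$. Whenever this happens, $x$ is live for all $k$ copies. Hence $\Pr[x\text{ is live for }R]^k\ge p_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Put $\lambda=m/d$. In (i) we may assume that $\lambda$ exceeds a large absolute constant $\lambda_0$, because otherwise the claim is trivial for $c\le2^{-\lambda_0}$.

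We first find many points that are not too rare in $Q$. List the values $p_x$ as $p_1\ge p_2\ge\cdots$, followed by zeros. Their sum is $m$. Let $n_0=\lfloor d2^\lambda/(2\eu)\rfloor$, so that
\[
\frac{n_0}m\ge\frac{2^\lambda}{2\eu\lambda}-1\ge8.
\]
Lemma~\ref{lem:kraft}, applied to the indicator of $Q$, and Jensen's inequality show that $\sum_{x\in A}p_x\le\log\Pi_H(|A|)$ for every $A\subseteq Y$. By~\eqref{eq:sauer},
\[
p_1+\dots+p_{n_0}\le d\log(\eu n_0/d)\le m-d,
\qquad\text{so}\qquad
\sum_{n>n_0}p_n\ge d.
\]
On the other hand, if $\lambda_0$ is large enough, then
\[
\sum_{n>n_0}2^{-n/(16m)}\le\frac{16\lambda d}{\ln2}\,2^{-n_0/(16m)}<d.
\]
Hence $p_n\ge2^{-n/(16m)}$ for some $n>n_0$. Let $A$ consist of $n$ points with the largest values $p_x$, and put $k=\lfloor n/(8m)\rfloor\ge n/(16m)$. Then $p_x\ge2^{-k}$ for all $x\in A$.

Choose $R\subseteq A$ as in Lemma~\ref{lem:live}, and let $U$ be the set of points of $R$ that are live for $R$. The event that $x$ is live is independent of the event $x\in R$. Therefore
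\[
\E|U|\ge n\cdot\frac1{2k}\cdot\frac12\ge2m.
\]
Every point of a set $D\subseteq U$ is live for $D$, which means that $h|_D$ is irredundant. Let $N$ be the number of $m$-element sets $D\subseteq A$ for which $h|_D$ is irredundant. Counting those contained in $R$ gives
\[
N(2k)^{-m}\ge\E\binom{|U|}m\ge\E|U|-m\ge1.
\]
These $N$ samples are vertices of $G_m(H)$. By Lemma~\ref{lem:irredundant},
\[
\tau(Q)\ge(2k)^m\ge\Bigl(\frac n{8m}\Bigr)^m\ge\Bigl(\frac{2^\lambda}{16\eu\lambda}\Bigr)^m.
\]

For (ii), let $H$ be a product of $d$ tree classes whose depths lie in $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ and sum to $m$. The unions of one complete branch from each factor form an extremal clique $Q$. The domain has $n$ points, where $m\le n\le2d2^\lambda$. Counting all sets of at most $m$ signed examples gives
\[
\tau(Q)\le\Bigl(\frac{2\eu n}m\Bigr)^m\le\Bigl(\frac{4\eu\,2^\lambda}\lambda\Bigr)^m,
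\]
and $4\eu<11$.
\end{proof}

\begin{corollary}\label{cor:robust}
Every extremal clique $Q$ in $G_m(H)$ satisfies $\VC(H)=\Omega\bigl(m^2/\log\tau(Q)\bigr)$, with an absolute implied constant.
\end{corollary}

\begin{proof}
Put $\beta=\frac1m\log\tau(Q)$, which is at least $\log3$ by Theorem~\ref{thm:exact}. We may assume that $d=\VC(H)\le m$, and $d\ge1$ since the graph has an edge. Theorem~\ref{thm:stable} gives $m/d-\log(m/d)\le\beta+O(1)$. Hence $m/d=O(\beta)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The number of vertices that a clique can shatter detects private learnability in its leading term and PAC learnability in its second term. Among learnable classes that are not privately learnable, all dependence on the class is confined to a window of width $O(d\log m)$. It would be interesting to know whether $(s_m(H)-\sigma_m)/\log m$ converges for each such class, and what its limit measures.

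Two constants remain undetermined. We know the term of order $m/\log^2m$ in $\sigma_m$ only up to a constant factor, and we do not know whether the block generators of Appendix~\ref{apx:proofs} are optimal to this order. The leading constant in Theorem~\ref{thm:sdim} lies between $1/2$ and $1$. Finally, for pure DP learnable classes we have shown only that $s_m^*(H)=O(\log m)$, and we leave its precise growth open.

\appendix

\section{Omitted proofs}\label{apx:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:sigma}}
\begin{proof}
Let $m$ be large and put $\ell=\log m$.

For the lower bound, let $b=\lfloor\ell\rfloor+1$, $a=\lceil m/(b+1)\rceil$, and $t=m-a$. Then $t\le ab$, so $[t]$ splits into at most $a$ blocks of size at most $b$. Let $\cB$ consist of all nonempty subsets of the blocks. Each element lies in at most $2^{b-1}\le m$ members. Also $r(J)\le a$ for all $J$, and $r(\emptyset)<a$. Hence $\cost(\cB)<2^{t+a}=2^m$, and
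\[
\sigma_m\ge m-\frac m{\ell+1}-1=m-\frac m\ell+(1-o(1))\frac m{\ell^2}.
\]

For the upper bound, let $\cB$ be an $m$-local generator on $[t]$, and let $J\subseteq[t]$ be uniformly random. We claim that
\begin{equation}\label{eq:average}
\E\,r(J)\ge\frac t\ell-O\Bigl(\frac t{\ell^2}\Bigr).
\end{equation}
Jensen's inequality gives $\cost(\cB)\ge2^{t+\E r(J)}$. So if $\cost(\cB)<2^m$, the claim yields $t(1+1/\ell-O(1/\ell^2))<m$, and hence $t\le m-m/\ell+O(m/\ell^2)$.

To prove~\eqref{eq:average}, write $\Ent$ for Shannon entropy. By subadditivity and concavity, a random subset of an $n$-element set whose expected size is at most $\mu\le n$ has entropy at most $\mu\log(\eu n/\mu)$.

For $i\ge0$, let $\cB_i=\{B\in\cB:\lfloor\ell/|B|\rfloor=i\}$. Its members have size greater than $\ell/(i+1)$, and $\sum_B|B|\le tm$. Thus $|\cB_i|\le(i+1)tm/\ell$. Fix a shortest representation of every $J$, and let $J_i$ be the union of the members of $\cB_i$ that it uses. Write the expected number of these members as $\alpha_it/\ell$, and ignore the indices with $\alpha_i=0$. Since $J_i$ is determined by the set of members used,
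\begin{equation}\label{eq:entropy}
\Ent(J_i)\le\frac{\alpha_it}\ell\log\frac{\eu(i+1)m}{\alpha_i}
=\alpha_it+\frac t\ell\,\alpha_i\log\frac{\eu(i+1)}{\alpha_i}.
\end{equation}

The last term is needed only when $\alpha_i$ is small. If $\alpha_i\ge1$, then $\Ent(J_i)\le t\le\alpha_it$. If $i\ge1$ and $\eu i2^{-i}\le\alpha_i<1$, then the members of $\cB_i$ have size at most $\ell/i$, so $\E|J_i|\le\alpha_it/i$ and
\[
\Ent(J_i)\le\frac{\alpha_it}i\log\frac{\eu i}{\alpha_i}\le\alpha_it.
\]
In all other cases $\alpha_i\le\eu(i+1)2^{-i}$. Since $\log y\le2\sqrt y$, the last term of~\eqref{eq:entropy} is then at most $2\eu(i+1)2^{-i/2}\,t/\ell$. These bounds sum to $O(t/\ell)$. Finally, $J=\bigcup_iJ_i$, so
\[
t=\Ent(J)\le\sum_i\Ent(J_i)\le t\sum_i\alpha_i+O(t/\ell)=\ell\,\E\,r(J)+O(t/\ell).
\]
This is~\eqref{eq:average}.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:degree}}
\begin{proof}
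For $N\ge2$, define a rank $\rho_N$ recursively. Every nonempty class has $\rho_N\ge0$. A class $K$ has $\rho_N(K)\ge j+1$ if there are signed examples $e_1,\dots,e_N$ such that each of the classes
\[
K_i=K[\{\bar e_1,\dots,\bar e_{i-1},e_i\}],\qquad i\in[N],
\]
is nonempty and has $\rho_N(K_i)\ge j$. Induction on $j$ shows that $\rho_{N+1}\le\rho_N$. It also shows that $\rho_2\le\Ldim$, because $K_1$ and $K_2$ give opposite labels to the point of $e_1$. So $\rho_N(H)$ decreases to an integer $k$ with $0\le k\le\Ldim(H)$.

If $\rho_N(K)\ge j$, then $K$ realizes $N^j$ pairwise contradictory samples of size at most $jN$. Indeed, take such a family for $j-1$ in each $K_i$, and add $\bar e_1,\dots,\bar e_{i-1},e_i$ to its samples. For $k\ge1$, choosing $N=\lfloor m/k\rfloor$ gives $\omega_m(H)=\Omega_H(m^k)$. For $k=0$ this bound is trivial.

For the upper bound, we show by induction on $j\ge0$ that, for every class $K$,
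\begin{equation}\label{eq:rank}
\omega_m(K)\ge2^N(2^{N+1}m)^j
\quad\Longrightarrow\quad
\rho_N(K)\ge j+1.
\end{equation}
Take a clique of size $q=\omega_m(K)$, and fix a concept $h_S\in K$ realizing each member $S$. We perform $N$ steps, keeping at least half of the clique each time. At step $i$ the current clique has size $q'\ge q/2^{N-1}\ge2$. Choose $x$ for this clique by Theorem~\ref{thm:amsy}(d), and split the clique according to the value $h_S(x)$. Both parts are nonempty and have size at least
\[
\frac{q'-1}{2m}\ge\frac{q'}{4m}\ge\frac q{2^{N+1}m}.
\]
Set aside the smaller part, let $e_i=(x,b)$ where $b$ is its value, and continue with the other part.

The part set aside at step $i$ is a nonempty clique in $G_m(K_i)$. This proves~\eqref{eq:rank} for $j=0$. For $j\ge1$ that part has size at least $2^N(2^{N+1}m)^{j-1}$, so $\rho_N(K_i)\ge j$ by induction, and~\eqref{eq:rank} follows.

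Now fix $N$ with $\rho_N(H)=k$. By~\eqref{eq:rank}, we have $\omega_m(H)<2^N(2^{N+1}m)^k$ for every $m$.
\end{proof}

\end{document}
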